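# Optimal and adaptive posterior contraction in the current status continuous mark model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian estimation of the joint distribution function of an event time and a continuous mark under current status censoring. For a $\rho$-Hölder density, Jongbloed, van der Meulen and Pang showed that two histogram priors give the pointwise contraction rate $(n/\log n)^{-\rho/(3\rho+6)}$, and they conjectured that $(n/\log n)^{-\rho/(2\rho+4)}$ is optimal. Under the same assumptions on the model, we show that both priors are faster than the conjectured rate when fewer bins are used. On suitable grids they attain the minimax rate $n^{-(1+\rho)/(3+2\rho)}$, without a logarithmic factor. We also obtain rates in the supremum norm and a Bernstein–von Mises theorem. Finally, we construct a prior that does not depend on $\rho$ and attains the minimax supremum norm rate over the whole support for every $\rho\in(0,1]$.

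## 1 Introduction

### 1.1 Problem formulation

Let $X$ be an event time and $Y>0$ a mark attached to the event. A subject is inspected once, at a time $T$ independent of $(X,Y)$, and the mark is recorded only if the event has already happened. One thus observes $W=(T,Z)$ with $Z=Y\mathbf 1_{\{X\le T\}}$. From a sample $\mathcal D_n=\{W_1,\dots,W_n\}$ we wish to recover the distribution function $F_0$ of $(X,Y)$. The motivating example is a vaccine trial, where $X$ is the time of infection and $Y$ measures how far the infecting virus is from the vaccine strain (Hudgens, Maathuis and Gilbert, 2007).

### 1.2 Related literature

The nonparametric maximum likelihood estimator is inconsistent in this model (Maathuis and Wellner, 2008). Groeneboom, Jongbloed and Witte (2011) prove that kernel plug-in estimators are asymptotically normal at rate $n^{-2/5}$, assuming second derivatives of $F_0$ and of the inspection density. Groeneboom, Jongbloed and Witte (2012) prove consistency of a smoothed likelihood estimator over histograms, and give heuristics for the same rate.

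The closest work is Jongbloed, van der Meulen and Pang (2019), abbreviated JMP. They put a Dirichlet or a logistic-normal prior on the bin probabilities of a histogram. A testing argument gives them the pointwise rate $(n/\log n)^{-\rho/(3\rho+6)}$, which is the best posterior rate we know of in this model. Their discussion raises the questions of the optimal rate, of global metrics and of adaptation. Without marks, and with inspection times on a grid, Chae (2023) obtains posterior rates and a Bernstein–von Mises theorem.

Several ideas below come from other settings. Computing a posterior Laplace transform by shifting the parameter is the method of Castillo (2014) and Castillo and Rousseau (2015). Supremum norm adaptation by sparsity priors was established by Hoffmann, Rousseau and Schmidt-Hieber (2015). See also Castillo and Mismer (2021) for Pólya trees, and Ročková and Rousseau (2024) for random partitions. Our localisation argument is modelled on Ekeland's variational principle and on Peierls' counting argument. For the decay of inverse matrices we use the conjugation method of Combes and Thomas (1973).

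### 1.3 Contribution

Put
$$r_n=n^{-\frac{1+\rho}{3+2\rho}},\qquad \bar r_n=(n/\log n)^{-\frac{1+\rho}{3+2\rho}} .$$
A standard argument shows that these rates cannot be improved, at an interior point and in the supremum norm respectively. We prove the following.

* With square bins, both priors of JMP attain $n^{-(1+\rho)/(4+\rho)}$. This is faster than their conjectured rate for every $\rho$. For $\rho=1$ the exponent is the optimal $2/5$, against $1/9$ proved and $1/6$ conjectured.
* Both priors attain $r_n$ for every $\rho$ if the mark value of interest is a bin boundary. For the flat Dirichlet prior and $\rho>1/2$, square bins give $r_n$ at every point.
* After undersmoothing, pointwise credible intervals have asymptotically exact coverage.
* A new tree prior, which does not use $\rho$, attains $\bar r_n$ in the supremum norm for every $\rho\in(0,1]$.

A testing argument must pay for the prior mass of all bins at once. Our proofs pay only for the coordinates that have to be changed to repair a bad parameter.

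### 1.4 Outline

Section 2 describes the likelihood and the priors. Section 3 states the results and reduces them to two lemmas, which are proved in Section 4. Section 5 discusses what remains open. The appendix contains auxiliary proofs.

### 1.5 Notation

We write $a\lesssim b$ or $a=O(b)$ if $|a|\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The positive constants $C,c$ may change from line to line. They may depend on the law of $T$ and on the constants in the assumptions and priors, but not on $n$ or on the true density. All bounds are meant for large $n$. The empirical mean is $\mathbb P_n$, and $\mathbb E_0$ is expectation under the truth. The distribution function of a density $f$ is $F$.

## 2 Likelihood and prior specification

### 2.1 Likelihood

As in JMP, $(X,Y)$ is supported on a known rectangle, which we rescale to $\mathcal M=[0,1]^2$. Up to a factor free of $f$, the likelihood is
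$$\prod_{i:Z_i>0}\int_0^{T_i}f(t,Z_i)\,dt\ \prod_{i:Z_i=0}\bigl(1-F(T_i,1)\bigr).$$
It is unchanged when $T$ is replaced by $T\wedge1$, and we make this replacement. The law $G$ of $T$ then has a density $g$ on $(0,1)$ and possibly an atom at $1$.

### 2.2 Prior specification

Let $t_j=j/J$, and let $0=y_0<\dots<y_K=1$ satisfy $1/(2K)\le y_k-y_{k-1}\le2/K$. A probability vector $\theta$ of length $p=JK$ defines the density that spreads mass $\theta_{jk}$ uniformly over $(t_{j-1},t_j]\times(y_{k-1},y_k]$. The first two priors below are those of JMP.

1. *D-prior.* Here $\theta\sim\mathrm{Dirichlet}(\alpha)$ with $\alpha_0/p\le\alpha_{jk}\le1$, for a constant $\alpha_0>0$. We call the prior *flat* if all $\alpha_{jk}=1$.

2. *LNGL-prior.* Here $\theta_{jk}\propto e^{H_{jk}}$, with $H\sim N(0,\tau^{-1}\Upsilon^{-1})$ and $\Upsilon=L+p^{-2}\mathrm{Id}$. The constant $\tau>0$ is fixed, and $L$ is the Laplacian of the graph joining bins that share a side.

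3. *Tree prior.* Let $2^D\le n^{1/3}<2^{D+1}$. The *inner nodes* are the dyadic intervals $I\subset(0,1]$ with $|I|>2^{-D}$. Their left and right halves are $I^-$ and $I^+$. There is one further node $\circ$, the *root*. Put $N=n|I|$ for an inner node and $N=n$ for the root.

   Each node receives an independent random polygon $q:[0,1]\to[0,1]$. Its vertices have distinct abscissae on the grid of mesh $1/\lceil N^{1/3}\rceil$, always including $0$ and $1$, and heights in $n^{-2}\mathbb Z\cap[0,1]$. At the root we require $q(0)=0$ and $q(1)=1$. A configuration of $k$ vertices has probability proportional to $n^{-100k}$. Define
   $$F_{(0,1]}=q_\circ,\qquad F_{I^-}=q_IF_I,\qquad F_{I^+}=(1-q_I)F_I,$$
   and set $f(t,z)=F_I'(t)/|I|$ for $z\in I$ with $|I|=2^{-D}$. Then $\int f=1$. The tree prior is the law of $f$ conditioned on $f\ge0$.

**2.1 Remark.** In the tree prior, $F_I(t)$ models $P(X\le t,Y\in I)$. The conditioning event has positive probability, since it occurs when $q_\circ$ is increasing and all $q_I$ are constant. The exponent $100$ has not been optimised.

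## 3 Posterior contraction

**3.1 Assumption.** The density $g$ is bounded away from zero and infinity on $(0,1)$. For some $\rho\in(0,1]$, $c_0>0$ and $0<\underline M<1<\overline M$, the true density $f_0$ belongs to the class $\mathcal H_\rho$ of densities on $\mathcal M$ with
$$\underline M\le f_0\le\overline M,\qquad |f_0(\mathbf x)-f_0(\mathbf y)|\le c_0\|\mathbf x-\mathbf y\|^\rho .$$

These are the model assumptions of JMP, and they are in force throughout.

**3.2 Assumption.** For the histogram priors, $J\to\infty$, $K\lesssim J$ and $J^3K\log n=o(n)$.

Let $b_n=0$ for the flat D-prior and $b_n=J^2K/n$ otherwise. Put
$$\delta_n(y)=J^{-1-\rho}+K^{-1-\rho}\mathbf 1_{\{y\notin\{y_0,\dots,y_K\}\}}+b_n .$$

**3.3 Theorem.** *Take the D-prior or the LNGL-prior, under Assumption 3.2.*

*(i) For every $(x,y)\in\mathcal M$ and every $C_n\to\infty$,*
$$\sup_{f_0\in\mathcal H_\rho}\mathbb E_0\Pi_n\Bigl(|F-F_0|(x,y)>C_n\bigl(\sqrt{J/n}+\delta_n(y)\bigr)\Bigm|\mathcal D_n\Bigr)\to0 .$$

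*(ii) For a sufficiently large $C$,*
$$\sup_{f_0\in\mathcal H_\rho}\mathbb E_0\Pi_n\Bigl(\sup_{(x,y)\in\mathcal M}\frac{|F-F_0|(x,y)}{\sqrt{J\log n/n}+\delta_n(y)}>C\Bigm|\mathcal D_n\Bigr)\to0 .$$

*(iii) Let $0<x<1$, $0<y\le 1$ and $\delta_n(y)=o(\sqrt{J/n})$. There are numbers $\varsigma_n\asymp\sqrt{J/n}$ and random variables $\hat F_n$ such that the posterior law of $(F(x,y)-\hat F_n)/\varsigma_n$ converges weakly to $N(0,1)$ in probability, and $(\hat F_n-F_0(x,y))/\varsigma_n$ converges in law to $N(0,1)$. Hence equal-tailed credible intervals for $F(x,y)$ have asymptotically exact coverage.*

Substituting grid sizes gives the following rates.

**3.4 Corollary.**

*(a) For either prior and any $\rho$, let $J\asymp n^{1/(3+2\rho)}$ and $K\lesssim J^\rho$. If $y$ is a grid point, the rate at $(x,y)$ is $r_n$.*

*(b) For either prior and any $\rho$, let $K\asymp J\asymp n^{1/(4+\rho)}$. The rate at every point is $n^{-(1+\rho)/(4+\rho)}$.*

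*(c) For the flat D-prior and $\rho>1/2$, let $K\asymp J\asymp n^{1/(3+2\rho)}$. The rate at every point is $r_n$.*

*Parts (b) and (c) hold in the supremum norm if $n$ is replaced by $n/\log n$ in both the grid size and the rate.*

Theorem 3.3(iii) applies, for example, to the flat prior when $\rho>1/2$, $K\asymp J$ and $n^{1/(3+2\rho)}\ll J\ll(n/\log n)^{1/4}$. It applies to both priors and all $\rho$ when $K$ is fixed, $y$ is a grid point and $n^{1/(3+2\rho)}\ll J\ll(n/\log n)^{1/3}$.

The tree prior needs no knowledge of $\rho$ or of the point of interest.

**3.5 Theorem.** *For the tree prior, every $\rho\in(0,1]$ and a sufficiently large $C$,*
$$\sup_{f_0\in\mathcal H_\rho}\mathbb E_0\Pi_n\Bigl(\sup_{\mathcal M}|F-F_0|>C\bar r_n\Bigm|\mathcal D_n\Bigr)\to0 .$$

The matching lower bounds are the usual ones for regression. We prove them in the appendix for completeness.

**3.6 Proposition.** *Fix $0<x<1$ and $0<y\le1$. There is $c>0$ such that every estimator $\hat F$, possibly randomised, satisfies*
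$$\sup_{\mathcal H_\rho}P_0\bigl(|\hat F-F_0|(x,y)\ge cr_n\bigr)\ge c,\qquad \sup_{\mathcal H_\rho}P_0\bigl(\|\hat F-F_0\|_\infty\ge c\bar r_n\bigr)\ge c .$$
*In particular, this holds for a draw from any posterior.*

Each theorem rests on one lemma. Let $F_{0,n}$ be the bilinear interpolant of $F_0$ on the histogram grid, and put
$$\Delta_n=JK\log n/n+J^{-1-2\rho}+b_n.$$

**3.7 Lemma.** *In the setting of Theorem 3.3 there are functions $\varphi=\varphi_{n,x,y}$ of one observation such that, uniformly in $(x,y)$,*
$$\|\varphi\|_\infty\lesssim J,\qquad\mathbb E_0\varphi^2\lesssim J,\qquad|\mathbb E_0\varphi|\lesssim J^{-1-\rho}.$$
*For fixed $0<x<1$ and $y>0$, also $\mathbb E_0\varphi^2\gtrsim J$. Put $\hat F_n=F_{0,n}(x,y)+\mathbb P_n\varphi$ and $\varsigma_n^2=\mathbb E_0\varphi^2/n$. There is a set $\mathcal G$ such that, with probability at least $1-n^{-2}$, we have $\Pi_n(\mathcal G\mid\mathcal D_n)\ge1-n^{-2}$ and*
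$$\log\int_{\mathcal G}e^{\lambda(F(x,y)-\hat F_n)}\,d\Pi_n(f\mid\mathcal D_n)=\tfrac12\lambda^2\varsigma_n^2+O(|\lambda|\Delta_n+n^{-2})\tag{1}$$
*for all $(x,y)\in\mathcal M$ and $|\lambda|\le\sqrt{n\log n/J}$.*

For the tree prior put $F_{0,I}(t)=P_0(X\le t,Y\in I)$. The true function at the root is $q_0=F_0(\cdot,1)$, and at an inner node it is $q_0=F_{0,I^-}/F_{0,I}$. The likelihood is a product over nodes of binary regression likelihoods. The root sees whether $Z>0$. Node $I$ sees, for the observations with $Z\in I$, whether $Z\in I^-$. Before conditioning on $f\ge0$, the posterior is therefore a product over nodes.

**3.8 Lemma.** *Let $d=q-q_0$. Uniformly over nodes, the following bounds fail with expected posterior probability $O(n^{-2})$, under the posterior of that node.*

* *At the root, $|d|\le C\bar r_n$ and $|d'|\le n^{-c}$.*
* *At an inner node $I$, $t|d(t)|\le C|I|^{-2/5}\bar r_n$ and $|d(t)|+t|d'(t)|\le n^{-c}$.*

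*The bounds are simultaneous in $t\in[0,1]$, with derivatives taken between grid points.*

*Proof of Theorem 3.3.* Since $JK^2\lesssim(J^3K)^{3/4}\le n^{3/4}$, we have $JK\log n/n=o(\sqrt{J/n})$. The first partial derivatives of $F_0$ are $\rho$-Hölder, so $|F_{0,n}-F_0|(x,y)\lesssim\delta_n(y)$.

Use Markov's inequality and (1) with $\lambda=\pm\sqrt{n/J}$. The posterior probability that $|F(x,y)-\hat F_n|>C\Delta_n+M\sqrt{J/n}$ is then $O(e^{-M}+n^{-2})$. Chebyshev's inequality for $\mathbb P_n\varphi$ completes (i).

For (ii), take $\lambda=\pm\sqrt{n\log n/J}$ and apply Bernstein's inequality to $\mathbb P_n\varphi$. At each grid point,
$$|F-F_{0,n}|\lesssim\sqrt{J\log n/n}+J^{-1-\rho}+b_n$$
except with expected posterior probability $O(n^{-2})$. There are at most $n$ grid points, and $F-F_{0,n}$ is bilinear on each bin. This proves (ii).

In (iii) we have $\Delta_n=o(\varsigma_n)$. With $\lambda=s/\varsigma_n$, the right side of (1) tends to $s^2/2$ for each real $s$, which gives the posterior limit. The limit of $\hat F_n$ follows from Lindeberg's theorem, because $\|\varphi\|_\infty=o(\sqrt{nJ})$ and the bias is $o(\varsigma_n)$. $\square$

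*Proof of Theorem 3.5.* There are at most $n^{1/3}$ nodes. So the bounds of Lemma 3.8 hold at all of them with product posterior probability tending to one in expectation. Assume that they hold.

Each $F_I$ is a product of $O(\log n)$ factors. Each factor has relative error $O(n^{-c})$, and $t$ times its logarithmic derivative has absolute error $O(n^{-c})$. At the root this uses $|d(t)|\le tn^{-c}$ and $q_0(t)\asymp t$. At inner nodes it uses that $q_0$ is bounded away from $0$ and $1$ and that $tq_0'$ is bounded; see (10) below. Thus
$$F_I/F_{0,I}=1+o(1),\qquad tF_I'/F_I=tF_{0,I}'/F_{0,I}+o(1)\ge\underline M/\overline M-o(1),$$
uniformly in $t>0$ and $I$. Hence $f\ge0$. The posterior under the tree prior is the product posterior conditioned on $f\ge0$, so it gives the bounds at least the same probability.

Fix $t>0$ and a multiple $y$ of $2^{-D}$. Put $\mu_I=P_0(Y\le y\mid X\le t,Y\in I)$ and $S_l=\sum_{|I|=2^{-l}}F_I(t)\mu_I$. Then $S_D=F(t,y)$, $|S_0-F_0(t,y)|\le|d_\circ(t)|$, and
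$$S_{l+1}-S_l=\sum_{|I|=2^{-l}}F_I(t)\,d_I(t)\,(\mu_{I^-}-\mu_{I^+}).$$
Only an interval with $y$ in its interior contributes. Since $F_I(t)\lesssim t|I|$, the increment is $O(2^{-3l/5}\bar r_n)$. Summing over $l$ gives $|F-F_0|(t,y)\lesssim\bar r_n$. For other $y$, linear interpolation adds an error $O(2^{-D(1+\rho)})=O(\bar r_n)$. $\square$

## 4 Proof of Lemmas

### 4.1 A localisation result

Both lemmas start from a bound for multinomial regression with linear splines. Suppose an observation may carry a label $k$ from a finite set, with
$$P_0(T\in dt,\ \text{label }k)=\pi_k(t)\,\nu(dt),\qquad\textstyle\sum_k\pi_k=1 .$$
Unlabelled observations are ignored. Let $B_0,\dots,B_J$ be the piecewise linear hat functions with $B_j(t_i)=\mathbf 1_{\{i=j\}}$. Define
$$P_{jk}=\pi_k(t_j),\qquad\bar\pi_k=\sum_jP_{jk}B_j,\qquad\gamma_j=\int B_j\,d\nu,\qquad m_{jk}=\gamma_jP_{jk}.$$
We assume $\pi_k\asymp\bar\pi_k$. Arrays are indexed by $a=(j,k)\in\mathcal A=\{(j,k):P_{jk}>0\}$ and are zero elsewhere. We call $j$ the row and $k$ the column.

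The model has label probabilities $\sum_jP_{jk}(1+u_{jk})B_j$, where $u\ge-1$ lies in
$$\mathcal U=\Bigl\{u\in\mathbb R^{\mathcal A}:\sum_kP_{jk}u_{jk}=0\text{ for all }j\Bigr\}.$$
Up to a constant, its log-likelihood is $\ell(u)=n\mathbb P_n\log(1+\phi_u)$, where
$$\phi_u=\sum_au_a\phi_a,\qquad\phi_{jk}=\mathbf 1_{\{\text{label}=k\}}P_{jk}B_j(T)/\bar\pi_k(T).$$
The $\phi_a$ are nonnegative with sum at most one. The product $\phi_a\phi_b$ vanishes unless $a,b$ lie in the same column and in equal or adjacent rows. Put $\mathcal I_{ab}=\mathbb E_0\phi_a\phi_b$. Since $P_{jk}B_j\le\bar\pi_k$,
$$|\mathbb E_0\phi_{jk}-m_{jk}|\le\int_{\{B_j>0\}}|\pi_k-\bar\pi_k|\,d\nu.\tag{2}$$

Given weights $e_a>0$, let $\|u\|_e=\max_a|u_a|/e_a$ and $\mathcal G_R=\{u\in\mathcal U:\|u\|_e\le R\}$. A *transfer* is a move within $\mathcal U$ that changes two entries of one row. We impose five conditions.

* **(C1)** $P_{ik}\lesssim(1+|i-j|)P_{jk}$ for $(j,k)\in\mathcal A$, and $\gamma_i\lesssim(1+|i-j|)\gamma_j$ for $i<J$ and all $j$.
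* **(C2)** $u^\top\mathcal Iu\gtrsim\sum_am_au_a^2$ for all $u\in\mathbb R^{\mathcal A}$.
* **(C3)** $|\mathcal A|\le n$, $\max_ae_a\to0$, $nm_ae_a^2\gtrsim\log n$ and $|\mathbb E_0\phi_a-m_a|\lesssim m_ae_a$.
* **(C4)** $e_{ik}+\sum_lP_{il}e_{il}\lesssim(1+|i-j|)e_{jk}$ for $(j,k)\in\mathcal A$ and all $i$.
* **(C5)** The prior $\Pi$ is the law of $u(\vartheta)$, where the random vector $\vartheta$ has at most $n$ coordinates. There is $C_1$ such that the following holds for each fixed $R$ and large $n$. If $u^*\in\mathcal G_R$ arises from $u(\vartheta)$ by $\kappa\ge1$ transfers, then there is a set $S$ of coordinates with $1\le|S|\le4\kappa$ and
$$\Pi\bigl(\|u-u^*\|_\infty\le1/n\bigm|\vartheta_{S^c}\bigr)\ge n^{-C_1|S|}.$$

For $\zeta\in\mathbb R^{\mathcal A}$, let $\Gamma\zeta$ be the unique $u\in\mathcal U$ with $v^\top\mathcal Iu=\sum_am_av_a\zeta_a$ for all $v\in\mathcal U$. Lemma A.1 shows that
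$$|(\Gamma\zeta)_{jk}|\lesssim\sum_ie^{-c|i-j|}\Bigl(1\wedge\frac{\gamma_i}{\gamma_j}\Bigr)\Bigl(|\zeta_{ik}|+\sum_lP_{il}|\zeta_{il}|\Bigr).\tag{3}$$
By (C4) it follows that $\|\Gamma\zeta\|_e\lesssim\|\zeta\|_e$.

**4.1 Proposition.** *Under (C1)–(C5) there are a constant $R$ and an event of probability at least $1-n^{-2}$ on which $\Pi(\mathcal G_R\mid\mathcal D_n)\ge1-n^{-2}$. On this event, for each fixed $R'$ and uniformly in $u\in\mathcal G_{R'}$,*
$$n^{-1}\partial_a\ell(u)=\mathbb P_n\phi_a-(\mathcal Iu)_a+O(m_ae_a^2).\tag{4}$$

*Proof.* The proof has four steps. We expand the score, locate the points where it is small, move any parameter to such a point, and compare the gain in likelihood with the cost in prior mass.

**Step 1.** The variables $\phi_a$ and $\phi_a\phi_b$ lie in $[0,1]$ and have variance $O(m_a)$. By Bernstein's inequality and (C3), with probability at least $1-n^{-2}$,
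$$|\mathbb P_n\phi_a-m_a|+|\mathbb P_n\phi_a\phi_b-\mathcal I_{ab}|\lesssim m_ae_a\quad\text{for all }a,b.\tag{5}$$
We work on this event. For $u\in\mathcal G_{R'}$, (C4) gives $|\phi_u|\lesssim R'e_a$ wherever $\phi_a>0$. Inserting $(1+\phi_u)^{-1}=1-\phi_u+O(\phi_u^2)$ in the score proves (4). Also, (5) and (C2) give $\mathbb P_n\phi_v^2\gtrsim\sum_am_av_a^2$. So $\ell$ has a negative definite Hessian on $\mathcal G_{R'}$.

**Step 2.** Let $\chi(x)=\log(1+x)$ for $x\ge-1/2$, continued to the left by its tangent line. Define $\tilde\ell(u)=n\mathbb P_n\chi(\phi_u)$ on all of $\mathcal U$. This function is concave, is at least $\ell$, and equals $\ell$ near $\mathcal G_{R'}$.

We claim that for every $R_0$ there is $R$ with the following property. If $\|\xi\|_e\le R_0$, then
$$u\mapsto\tilde\ell(u)-n\sum_am_a\xi_au_a\tag{6}$$
has exactly one stationary point on $\mathcal U$, and this point lies in $\mathcal G_R$. To see this, put
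$$\zeta_a(u)=\frac{n^{-1}\partial_a\ell(u)+(\mathcal Iu)_a}{m_a}-1-\xi_a .$$
By (4) and (5), $\|\zeta(u)\|_e\le C+R_0+o(1)$ on $\mathcal G_R$, with $C$ independent of $R$. For large $R$, the continuous map $u\mapsto\Gamma\zeta(u)$ therefore sends $\mathcal G_R$ into itself. Brouwer's theorem gives a fixed point. Since $\sum_am_av_a=0$ for $v\in\mathcal U$, this point is stationary for (6). It is a strict local maximum of a concave function, so there is no other stationary point.

Taking $\xi=0$ shows that $\tilde\ell$ is bounded above.

**Step 3.** Let $\Lambda=4(C_1+4)\log n$. Suppose no transfer from $u$ increases $\tilde\ell$ by more than $\Lambda$. Write $\dot\ell_a=\partial_a\tilde\ell(u)/(nm_a)$. For distinct $a,b$ in one row, let $v\in\mathcal U$ have entries $1/m_a$ at $a$, $-1/m_b$ at $b$, and zero elsewhere. As $\chi'$ is $4$-Lipschitz, (5) gives
$$\Lambda\ge\tilde\ell(u+sv)-\tilde\ell(u)\ge ns(\dot\ell_a-\dot\ell_b)-Cns^2(m_a^{-1}+m_b^{-1})\qquad(s\in\mathbb R).$$
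Optimising over $s$ and using (C3), we get $|\dot\ell_a-\dot\ell_b|\lesssim e_a+e_b$.

In each row choose $b$ with the smallest weight, and set $\xi_a=\dot\ell_a-\dot\ell_b$. Then $\|\xi\|_e\lesssim1$ and $u$ is stationary for (6). By Step 2, $u\in\mathcal G_R$ for a constant $R$, which we now fix.

**Step 4.** Start from any $u(\vartheta)\notin\mathcal G_R$, and make transfers that increase $\tilde\ell$ by more than $\Lambda$ for as long as possible. The process stops because $\tilde\ell$ is bounded above. By Step 3 it stops at some $u^*\in\mathcal G_R$, after $\kappa\ge1$ transfers. Thus
$$\ell(u^*)=\tilde\ell(u^*)\ge\ell(u(\vartheta))+\kappa\Lambda .$$
If $\|u-u^*\|_\infty\le1/n$, then $\ell(u)\ge\ell(u^*)-2$. Hence, for the set $S$ in (C5),
$$e^{\ell(u(\vartheta))}\le e^2n^{-4|S|}\,\mathbb E_\Pi\bigl[e^{\ell}\bigm|\vartheta_{S^c}\bigr].$$
For a fixed $S$, integrate this inequality against the prior over the set of $\vartheta$ where it holds. This shows that the set has posterior probability at most $e^2n^{-4|S|}$. There are at most $n^s$ sets $S$ of size $s$, so
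$$\Pi(\mathcal G_R^c\mid\mathcal D_n)\le e^2\sum_{s\ge1}n^{-3s}\le n^{-2}.\qquad\square$$

### 4.2 Proof of Lemma 3.7

We verify the conditions on the model and on the prior, construct $\varphi$, and then compute the Laplace transform.

**Step 1: conditions (C1)–(C4).** Use label $0$ if $Z=0$, and label $k$ if $Z\in(y_{k-1},y_k]$. Then $\nu=G$, $\pi_0(t)\asymp1-t$ and $\pi_k(t)\asymp t/K$ for $k\ge1$. Also $\gamma_j\asymp1/J$ for $j<J$, and $\gamma_J\asymp1/J+G(\{1\})$. This gives (C1).

Consider one grid cell in time. On it, $\pi_k/\bar\pi_k^2\gtrsim1/P_{jk}$ for each endpoint $t_j$ with $(j,k)\in\mathcal A$. The integral of a squared affine function over the cell is at least $c/J$ times the sum of its squared endpoint values. Apply these two facts to
$$u^\top\mathcal Iu=\sum_k\int\Bigl(\sum_jP_{jk}u_{jk}B_j\Bigr)^2\frac{\pi_k}{\bar\pi_k^2}\,d\nu .$$
The atom contributes $G(\{1\})\sum_kP_{Jk}u_{Jk}^2$, and (C2) follows.

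Let $s_{j0}=1-t_j$ and $s_{jk}=t_j$ for $k\ge1$. Put
$$\sigma^2=\frac{JK\log n}{n},\qquad\beta=J^{-1-\rho},\qquad e_a=\frac{\sigma}{\sqrt{s_a}}+\frac{\beta}{s_a}.$$
The interpolation error $|\pi_k-\bar\pi_k|$ is $O(\beta/K)$ for $k\ge1$ and $O(\beta)$ for $k=0$, and it vanishes at $t=1$. So (2) gives $|\mathbb E_0\phi_a-m_a|\lesssim m_a\beta/s_a$. Moreover $m_a\gtrsim s_a/(JK)$ and $\max_ae_a\le\sigma\sqrt J+J\beta\to0$. This proves (C3). Finally,
$$\sum_kP_{jk}e_{jk}\lesssim\sigma+\beta,\qquad\sum_kP_{jk}e_{jk}^2\lesssim\sigma^2+J\beta^2.\tag{7}$$
Since $e_a\ge\sigma+\beta$, the first bound yields (C4).

**Step 2: condition (C5).** The relations
$$P_{jk}(1+u_{jk})=\sum_{i\le j}\theta_{ik}\quad(k\ge1),\qquad P_{j0}(1+u_{j0})=\sum_{i>j}\sum_k\theta_{ik}$$
define an affine bijection between $\mathcal U$ and the hyperplane $\{\sum\theta_{jk}=1\}$. The point $u=0$ corresponds to the true bin probabilities $\theta^0_{jk}\asymp1/p$. On $\mathcal G_R$, Assumption 3.2 gives
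$$\max_{j,k}|\theta_{jk}/\theta^0_{jk}-1|\lesssim RJ(\sigma+\beta)\to0.\tag{8}$$
A transfer affects between two and four bins. Take for $S$ the set of bins affected by the $\kappa$ transfers. Since $\|u-u^*\|_\infty\lesssim p\|\theta-\theta^*\|_\infty$, Lemma A.2(b) gives (C5).

**Step 3: the function $\varphi$.** Let $w_k$ be the fraction of $(y_{k-1},y_k]$ lying below $y$, and let $w_0=0$. Then
$$F(x,y)-F_{0,n}(x,y)=\psi(u):=\sum_{j,k}B_j(x)w_kP_{jk}u_{jk}.$$
Let $\zeta_{jk}=B_j(x)w_k/\gamma_j$, $v=\Gamma\zeta$ and $\varphi=\phi_v$. Then $\psi(u)=v^\top\mathcal Iu$ on $\mathcal U$. By (3),
$$|v_{jk}|\lesssim\gamma_j^{-1}e^{-c|j-Jx|}\lesssim Je^{-c|j-Jx|}.\tag{9}$$
Hence $\|\varphi\|_\infty\lesssim J$ and $\mathbb E_0\varphi^2=\psi(v)\lesssim J$. Also
$$|\mathbb E_0\varphi|=\Bigl|\sum_av_a(\mathbb E_0\phi_a-m_a)\Bigr|\lesssim\beta\sum_a\frac{m_a|v_a|}{s_a}\lesssim\beta .$$

For the lower bound, choose $j$ with $B_j(x)\ge1/2$. Let $u$ vanish outside row $j$, with $u_{j0}=P_{j0}-1$ and $u_{jk}=P_{j0}$ for $k\ge1$. For fixed $0<x<1$ and $y>0$ we have $u\in\mathcal U$, $\psi(u)\gtrsim1$ and $u^\top\mathcal Iu\lesssim1/J$. The Cauchy–Schwarz inequality gives $v^\top\mathcal Iv\ge\psi(u)^2/(u^\top\mathcal Iu)\gtrsim J$.

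**Step 4: the Laplace transform.** Work on the event of Proposition 4.1. For $|\lambda|\le\sqrt{n\log n/J}$ we have $\|\lambda v/n\|_e\lesssim|\lambda|J/(n\sigma)\le1$. Enlarge $R$ so that this norm is at most $R$, and put $\mathcal G=\mathcal G_{2R}$.

The posterior density on $\mathcal U$ is proportional to $e^{\mathcal L}$, where $\mathcal L=\ell+\log\varpi$ and $\varpi$ is the prior density. By (9), the direction in $\theta$ that corresponds to $v$ has $\ell_1$-norm $O(J)$. By (8) and Lemma A.2(a), $|\partial_v\log\varpi|\lesssim J^2K$ on $\mathcal G_{3R}$. For the flat prior this derivative is zero. With (4), (7) and (9) we obtain
$$n^{-1}\partial_v\mathcal L(u)=\mathbb P_n\varphi-\psi(u)+O(\Delta_n)\qquad(u\in\mathcal G_{3R}).$$
For $u\in\mathcal G$, integrate along the segment from $u-\lambda v/n$ to $u$. This gives
$$\mathcal L(u)+\lambda\bigl(\psi(u)-\mathbb P_n\varphi\bigr)=\mathcal L(u-\lambda v/n)+\tfrac12\lambda^2\varsigma_n^2+O(|\lambda|\Delta_n).$$
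Now exponentiate and integrate over $\mathcal G$. The shifted set $\mathcal G-\lambda v/n$ contains $\mathcal G_R$, so its posterior probability lies in $[1-n^{-2},1]$. This proves (1). $\square$

### 4.3 Proof of Lemma 3.8

Fix a node. In this subsection
$$J=\lceil N^{1/3}\rceil,\qquad\sigma^2=\frac{J\log n}{N},\qquad\beta=J^{-1-\rho},\qquad h_0=\Bigl(\frac{\log n}{N}\Bigr)^{1/(3+2\rho)} .$$
Since $N\ge n^{2/3}$, we have $Jh_0\ge n^c$ and $Jh_0^2\le Jh_0^{1+\rho}\le n^{-c}$, uniformly over nodes. Define
$$w(t)=1,\quad s(t)=t(1-t)+1/J\quad\text{at the root},\qquad w(t)=s(t)=t+1/J\quad\text{at inner nodes}.$$
Our goal is the bound $w|d|\lesssim h_0^{1+\rho}$. We first get a crude bound from Proposition 4.1. We then show that a typical posterior draw has few vertices near any point, and that it has no narrow spikes.

**Step 1: a crude bound.** The functions $F_{0,I}'(t)/|I|$ and $F_{0,I}(t)/(t|I|)$ are $\rho$-Hölder, take values in $[\underline M,\overline M]$, and agree at $0$. At an inner node, $q_0$ is therefore $\rho$-Hölder and bounded away from $0$ and $1$. Logarithmic differentiation shows that $tq_0'(t)$ is $\rho$-Hölder and vanishes at $0$. Consequently
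$$|q_0'(t)|\lesssim t^{\rho-1},\qquad|q_0'(t)-q_0'(t')|\lesssim|t-t'|^\rho/t\quad(t\le t'\le2t).\tag{10}$$
At the root, $q_0'$ is itself $\rho$-Hölder. In both cases the interpolant $\bar q_0$ of $q_0$ on the grid satisfies $w|q_0-\bar q_0|\lesssim\beta$.

At the root, (C1)–(C4) follow from Step 1 of Section 4.2 with $K=1$. That step needed only $|\mathcal A|\le n$ and $\sigma\sqrt J+J\beta\to0$.

At an inner node there are two labels, with $P_{jk}\asymp1$ and $d\nu=F_{0,I}\,dG$. Thus $\gamma_j\asymp|I|s(t_j)/J$, apart from the atom in $\gamma_J$. Take $e_{jk}=\sigma s(t_j)^{-1/2}+\beta s(t_j)^{-1}$. Conditions (C1) and (C4) are immediate, and (C3) follows from (2). Condition (C2) follows as before, by integrating over the right half of each cell.

For (C5), let $\vartheta_j$ record the height of the vertex at $t_j$, or its absence. These coordinates are independent. A transfer changes the function at one grid point. Let $S$ consist of the changed points and their neighbours. Place vertices at all points of $S$, at the rounded values of the target function. The resulting polygon is within $n^{-2}$ of the target, so $\|u-u^*\|_\infty\lesssim Jn^{-2}$. Its conditional prior probability is at least $n^{-101|S|}$.

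Proposition 4.1 thus applies. For $q\in\mathcal G_R$ it yields
$$w|d|\lesssim\sigma\sqrt s+\beta\quad\text{on }[0,1].\tag{11}$$

**Step 2: a comparison inequality.** Let $U$ be a closed interval with endpoints on the grid, on which $0<q_0<1$. Let $k_U(q)$ be the number of vertices of $q$ in $U$. Let $\ell_U(q)$ be the log-likelihood ratio of $q$ to $q_0$ from the observations with $T\in U$, and put
$$\mathcal E_U(q)=n\int_U\frac{(q-q_0)^2}{q_0(1-q_0)}\,d\nu .$$
Call $q$ *tame on $U$* if $|q-q_0|\le\frac12\min(q_0,1-q_0)$ there. For such $q$, computing the Hellinger affinity and the $\chi^2$-divergence of two Bernoulli laws gives
$$\mathbb E_0e^{\ell_U(q)/2}\le e^{-\mathcal E_U(q)/10},\qquad\mathbb E_0e^{-\ell_U(q)}\le e^{4\mathcal E_U(q)} .$$

The restriction of $q$ to $U$ is determined by its $k=k_U(q)$ vertices in $U$ and at most two others. There are at most $n$ intervals and fewer than $n^3$ possible vertices, hence at most $n^{3k+7}$ pairs of an interval and a restriction. Put $\Lambda_k=(4k+10)\log n$. By Markov's inequality, with probability at least $1-n^{-2}$,
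$$-4\mathcal E_U(q)-\Lambda_k\le\ell_U(q)\le-\tfrac15\mathcal E_U(q)+2\Lambda_k\tag{12}$$
for all $U$ and all $q$ tame on $U$.

Next fix $U$ and condition the posterior on the vertices outside $U$. Suppose a configuration with $k$ vertices in $U$ has a competitor whose posterior mass is more than $e^{\Lambda_k}$ times larger. Then its conditional probability is at most $e^{-\Lambda_k}$. By the same count, with posterior probability at least $1-n^{-2}$, the draw $q$ has no such competitor for any $U$.

From now on assume (12), and let $q\in\mathcal G_R$ have this property. Let $\tilde q$ have the same vertices as $q$ outside $U$, with $|\tilde q-q|\le n^{-2}$ outside $U$. As in Step 4 of Proposition 4.1, the observations outside $U$ change the log-likelihood by at most $2$. Suppose both polygons are tame on $U$, and write $k=k_U(q)$ and $\tilde k=k_U(\tilde q)$. Then
$$\ell_U(\tilde q)-2-100\tilde k\log n\le\ell_U(q)-100k\log n+\Lambda_k .$$
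Combining this with (12) gives
$$\tfrac15\mathcal E_U(q)+88k\log n\le4\mathcal E_U(\tilde q)+(104\tilde k+41)\log n.\tag{13}$$
In particular,
$$\tilde k\le2\ \text{ and }\ \tilde k<k\quad\Longrightarrow\quad\mathcal E_U(\tilde q)\ge3\log n.\tag{14}$$

**Step 3: few vertices.** Fix $t_*\in[0,1]$, and write $s=s(t_*)$ and $w=w(t_*)$. Note that $\sigma^2=(Jh_0)h_0^{2+2\rho}$. If $s\le1/(Jh_0)$, then (11) already gives $w|d(t_*)|\lesssim h_0^{1+\rho}$.

Assume therefore that $s>1/(Jh_0)$, and put $h=s^{1/(3+2\rho)}h_0$. Then $1/J\ll h\le2h_0\ll s$. Let $V=[a,b]$ be the smallest grid interval containing $[t_*-h,t_*+h]\cap[0,1]$. It does not contain $0$, and at the root it does not contain $1$.

On $V$, the measure $n\,d\nu/(q_0(1-q_0))$ has density of order $A=Nw^2/s$. If $1\in V$, it also has an atom of order $NG(\{1\})$. Put $\epsilon_x=\sqrt{\log n/(Ax)}$ for $x>0$. Then
$$\epsilon_h=h^{1+\rho}/w,\qquad\epsilon_{1/J}=\sigma\sqrt s/w .$$
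By the smoothness bounds of Step 1, $q_0$ is within $O(\epsilon_h)$ of an affine function on $V$. By (11), $|d|\lesssim\epsilon_{1/J}$ on $V$. Also $\epsilon_{1/J}=o(\min(q_0,1-q_0))$ on $V$. Every polygon used below is within $O(\epsilon_{1/J})$ of $q_0$ on the relevant interval, and is therefore tame.

Replace the vertices of $q$ in $V$ by four, at $a$, $a+1/J$, $b-1/J$ and $b$. Give them the rounded heights $q(a)$, $q_0(a+1/J)$, $q_0(b-1/J)$ and $q(b)$. If $b=1$, use $q_0(1)$ in place of $q(b)$. The new polygon $\tilde q$ has error $O(\epsilon_{1/J})$ on the two end cells, $O(\epsilon_h)$ between them, and at most $n^{-2}$ at the atom. So $\mathcal E_V(\tilde q)\lesssim\log n$. By (13), there is a constant integer $k_0$ with
$$k_V(q)\le k_0,\qquad\mathcal E_V(q)\lesssim\log n.\tag{15}$$

**Step 4: no spikes.** Fix a small $\eta\in(0,1/2)$. By (15), for some $x\in\{h,\eta h,\dots,\eta^{k_0}h\}$ there is no vertex in $\{t:\eta x<|t-t_*|\le x\}$. So $q$ equals an affine function $q_-$ on $[t_*-x,t_*-\eta x]$.

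By (15), the mean square of $q_--q_0$ on that interval is $O(\epsilon_x^2)$. Also $q_0$ is within $O(\epsilon_x)$ of an affine function on $V$. Equivalence of norms on affine functions gives
$$|q_--q_0|\lesssim\epsilon_x\quad\text{on }[t_*-x,t_*+x]\cap[0,1],$$
with a constant independent of $\eta$. If $1$ is not in the *core* $[t_*-\eta x,t_*+\eta x]$, then $t_*+x<1$, because $1$ carries a vertex. In that case the same bound holds for the affine piece $q_+$ on the right.

If the core contains at most one vertex, then $q(t_*)$ equals $q_-(t_*)$ or $q_+(t_*)$, so $|d(t_*)|\lesssim\epsilon_x$. Otherwise let $a'<b'$ be the abscissae of its first and last vertices, and let $U=[a',b']$. We have $|d(a')|\lesssim\epsilon_x$. There are three cases.

* If $b'<1$, then $|d(b')|\lesssim\epsilon_x$. Form $\tilde q$ by deleting the vertices strictly between $a'$ and $b'$.
* If $b'=1$ and $G(\{1\})>0$, then (15) gives $|d(1)|\lesssim\sqrt{\log n/N}\lesssim\epsilon_x$. Delete the same vertices, and change the last height to the rounded value of $q_0(1)$.
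* If $b'=1$ and $G(\{1\})=0$, delete all vertices in $[a',1)$, and change the last height to the rounded value of $q_-(1)$.

In each case $|\tilde q-q|\le n^{-2}$ outside $U$, and
$$\mathcal E_U(\tilde q)\lesssim A\eta x\epsilon_x^2+o(1)=\eta\log n+o(1).$$
Choose $\eta$ so that $\mathcal E_U(\tilde q)<3\log n$. Then (14) rules out the third case, where $\tilde k=1<k$. In the other two cases, (14) shows that $q$ is affine on $U$. Its errors at both endpoints are $O(\epsilon_x)$, so $|d|\lesssim\epsilon_x$ on $U$. On the rest of the core, $q$ equals $q_-$ or $q_+$.

Thus in all cases $|d(t_*)|\lesssim\epsilon_x\le\eta^{-k_0/2}\epsilon_h$. We conclude that $w|d|\lesssim h_0^{1+\rho}$ on $[0,1]$.

**Step 5: conclusion.** At the root $h_0^{1+\rho}=\bar r_n$, and at an inner node $h_0^{1+\rho}\le|I|^{-2/5}\bar r_n$. Since $w\ge1/J$, we have $|d|\lesssim Jh_0^{1+\rho}$. Taking differences over a cell gives $w|q'-\bar q_0'|\lesssim Jh_0^{1+\rho}$. Finally, $|q_0'-\bar q_0'|\lesssim J^{-\rho}$ at the root, and $t|q_0'-\bar q_0'|\lesssim J^{-\rho}$ at inner nodes by (10). The last four bounds are all $O(n^{-c})$. $\square$

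## 5 Discussion

The rate conjectured by JMP is not the best attainable one, even for their priors. Our grids are coarser than theirs. Their choice $J\asymp K\asymp(n/\log n)^{1/(2+\rho)}$ violates Assumption 3.2, and we do not determine the exact rate for that choice.

Assumption 3.2 makes the bin probabilities consistent in relative terms, as (8) shows. Up to the logarithm, it corresponds to a bandwidth condition under which Groeneboom, Jongbloed and Witte (2011) prove positivity of their density estimator. It is the reason for the restriction $\rho>1/2$ in Corollary 3.4(c). We do not know whether that restriction, or the term $b_n$, is necessary. The tree prior avoids the restriction by using a coarser time grid for finer mark intervals.

The samplers of JMP can be used for the priors in Theorem 3.3. We have not studied computation for the tree prior.

## A Technical proofs

**A.1 Lemma.** *Under (C1)–(C3), the bound (3) holds.*

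*Proof.* Put $\omega_{ij}=\min(\gamma_i/\gamma_j,\gamma_j/\gamma_i)^{1/2}$, so that $\omega_{ih}\omega_{hj}\le\omega_{ij}$. Call a symmetric matrix $A$, indexed by a subset of $\{0,\dots,J\}$, *local* if $A\ge c\,\mathrm{Id}$ and $|A_{ij}|\lesssim e^{-c|i-j|}\omega_{ij}$.

We first show that the inverse of a local matrix is local. It is bounded below because $A$ has bounded norm. Fix $j$ and let $E=\mathrm{diag}(e^{\epsilon|i-j|})$. Bounding row and column sums gives $\|EAE^{-1}-A\|=O(\epsilon)$. For small $\epsilon$ it follows that $\|EA^{-1}E^{-1}\|\lesssim1$, so $|(A^{-1})_{ij}|\lesssim e^{-\epsilon|i-j|}$. For $i,j<J$, (C1) lets us insert the factor $\omega_{ij}$ after decreasing $\epsilon$. For $i=J\ne j$, the required bound then follows from
$$A_{JJ}(A^{-1})_{Jj}=-\sum_{h<J}A_{Jh}(A^{-1})_{hj}.$$

For each column $k$, let $A_k$ have entries $\mathcal I_{ik,jk}/\sqrt{m_{ik}m_{jk}}$. This matrix is tridiagonal, and $\mathcal I_{ab}\lesssim m_a\wedge m_b$. By (C1) and (C2) it is local.

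The array $u=\Gamma\zeta$ satisfies $(\mathcal Iu)_{jk}=m_{jk}(\zeta_{jk}-\lambda_j)$ for some Lagrange multipliers $\lambda_j$. Hence
$$\sqrt{m_{jk}}\,u_{jk}=\sum_i(A_k^{-1})_{ji}\sqrt{m_{ik}}\,(\zeta_{ik}-\lambda_i).\tag{16}$$
Multiply by $\sqrt{P_{jk}}$ and sum over $k$. Since $u\in\mathcal U$, we get
$$\sum_iQ_{ji}\sqrt{\gamma_i}\,\lambda_i=\sum_{i,k}\sqrt{P_{jk}}(A_k^{-1})_{ji}\sqrt{m_{ik}}\,\zeta_{ik},\qquad Q_{ji}=\sum_k\sqrt{P_{jk}P_{ik}}\,(A_k^{-1})_{ji}.$$
The matrix $Q$ is local, because $\sum_kP_{jk}=1$ and $\sum_k\sqrt{P_{jk}P_{ik}}\le1$.

Now $\omega_{ij}\sqrt{\gamma_i/\gamma_j}=1\wedge(\gamma_i/\gamma_j)$. The composition of two kernels of the form $e^{-c|i-j|}(1\wedge\gamma_i/\gamma_j)$ is bounded by a multiple of another such kernel. Ratios $P_{ik}/P_{jk}$ are absorbed in the exponential by (C1). Inverting $Q$ therefore gives
$$|\lambda_j|\lesssim\sum_ie^{-c|i-j|}\Bigl(1\wedge\frac{\gamma_i}{\gamma_j}\Bigr)\sum_kP_{ik}|\zeta_{ik}| .$$
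Substituting in (16) proves (3). $\square$

**A.2 Lemma.** *Let $\varpi$ be the density of $\theta$ under the D-prior or the LNGL-prior. Let $\theta^*$ be a probability vector with $1/2\le\theta_a^*/\theta_a^0\le2$ for every bin $a$.*

*(a) If $\|\theta-\theta^*\|_\infty\le n^{-3}$, the derivative of $\log\varpi$ at $\theta$ in a direction $z$ with $\sum_az_a=0$ is $O(p\|z\|_1)$.*

*(b) For every set $S$ of at least two bins,*
$$\Pi_n\bigl(\|\theta-\theta^*\|_\infty\le n^{-3}\bigm|\theta_{S^c}=\theta^*_{S^c}\bigr)\ge n^{-C|S|}.$$

*Proof.* For the D-prior, $\varpi\propto\prod_a\theta_a^{\alpha_a-1}$. For the LNGL-prior, the constant vector is an eigenvector of $\Upsilon$. A change of variables then gives
$$\varpi(\theta)\propto e^{-\tau h^\top\Upsilon h/2}\prod_a\theta_a^{-1},\qquad h_a=\log\theta_a-p^{-1}\sum_b\log\theta_b .$$
Near $\theta^*$ we have $\theta_a\asymp1/p$ and $\|\Upsilon h\|_\infty\lesssim1$. This proves (a).

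For (b), parametrise the fibre $\{\theta_{S^c}=\theta^*_{S^c}\}$ by $|S|-1$ of the coordinates in $S$. The event contains a cube of side $n^{-4}$ centred at $\theta^*$.

Under the D-prior, $\theta_S$ is conditionally a $\mathrm{Dirichlet}(\alpha_S)$ vector multiplied by a number at most one. The gamma function exceeds $1/2$ on $(0,\infty)$ and is at most $1/\alpha$ at $\alpha\le1$. So the conditional density is at least $\frac12\prod_{a\in S}\alpha_a\ge n^{-C|S|}$, and (b) follows.

Under the LNGL-prior, $h^\top Lh$ is the sum of $(\log\theta_a-\log\theta_b)^2$ over edges. At most $4|S|$ of these terms vary along the fibre, and each is $O(1)$ at $\theta^*$. Also $p^{-2}\|h\|_2^2\lesssim1$ at $\theta^*$. Since $\min_b\theta_b\le1/p\le\max_b\theta_b$, we have $\|h\|_2^2\ge\frac12\log^2(p\theta_a)$ for every $a$. On the fibre, therefore,
$$\frac{\varpi(\theta)}{\varpi(\theta^*)}\le C^{|S|}\prod_{a\in S}\frac1{\theta_a}\exp\Bigl(-\frac{\tau\log^2(p\theta_a)}{4p^3}\Bigr).$$
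Each factor has integral $O(p^{3/2})$ over $(0,\infty)$. At every point of the fibre, some $a\in S$ has $\theta_a\ge\theta_a^*$, and its factor is $O(p)$. Split the fibre according to this $a$ and integrate over the other coordinates. The integral of $\varpi$ over the fibre is then at most $n^{C|S|}\varpi(\theta^*)$. By (a), $\varpi\ge\varpi(\theta^*)/2$ on the cube. This proves (b). $\square$

*Proof of Proposition 3.6.* Let $\Phi$ be smooth and supported in $[-1,1]$, with $\Phi(0)=1$. For $\xi$ in a fixed compact subinterval of $(0,1)$ and small $h$, put
$$f_\xi(t,z)=1+\epsilon h^\rho\Phi'((t-\xi)/h).$$
For small $\epsilon$ these densities belong to $\mathcal H_\rho$, as does the uniform density. Their distribution functions are $F_\xi(t,z)=z\{t+\epsilon h^{1+\rho}\Phi((t-\xi)/h)\}$. The mark is uniform and independent of $X$ under all of them. Hence the Kullback–Leibler divergence of the sample under $f_\xi$ from the sample under the uniform density is at most
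$$n\int\frac{(F_\xi(t,1)-t)^2}{t(1-t)}g(t)\,dt\lesssim n\epsilon^2h^{3+2\rho}.$$

We use Theorems 2.2 and 2.5 of Tsybakov (2009). They bound the maximal error probability of any test away from zero in two situations: for two laws with bounded divergence, and for $M+1\ge3$ laws of which $M$ have divergence at most $(\log M)/10$ from the remaining one.

For the pointwise bound, take $\xi=x$ and $h=n^{-1/(3+2\rho)}$. The two distribution functions differ by $\epsilon yr_n$ at $(x,y)$. For the uniform bound, take $h=(n/\log n)^{-1/(3+2\rho)}$, a small $\epsilon$, and $M\asymp1/h$ centres at mutual distance at least $2h$. The distribution functions are then at least $\epsilon\bar r_n$ apart in the supremum norm. $\square$
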